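\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib,dsfont}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\d{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathds{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\renewcommand{\cite}{\citet}
\allowdisplaybreaks

\begin{document}

\title{Higher-order inverse stochastic dominance under independent noise is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
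Finitely many moments decide whether independent background risk can rank two bounded lotteries by usual stochastic dominance of a given degree. We show that inverse stochastic dominance has no such test at any degree $n\ge 3$, even for lotteries with equal means on a fixed, sufficiently large, finite set of integers. Our two main results concern finitely supported lotteries whose probabilities are polynomials, with rational coefficients, in a parameter $s\in[0,1]$. First, the sets of parameters for which some integrable noise produces strict third-degree inverse dominance are exactly the effective $F_\sigma$ sets. In one family, for instance, such a noise exists if and only if $s$ is rational. At the third degree, the existence problem is $\Sigma^0_2$-complete, and thus strictly harder than the halting problem. Second, for each $n\ge3$, the sets of parameters for which $n$-th degree inverse dominance holds under every integrable noise are exactly the effectively closed sets, and the existence problem is undecidable.

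\medskip

\noindent \textbf{MSC2000 subject classification}: 60E15, 91B06, 03D35

\noindent \textbf{Keywords}: Inverse stochastic dominance; Background risk; Gini mean difference; Order statistics; Undecidability
\end{abstract}

\section{Introduction}

Stochastic dominance ranks risks and income distributions without committing to a single preference. Beyond the second degree it splits into two hierarchies. The usual \emph{$n$-th degree stochastic dominance} ($n$-SD), written $X\le_n Y$, compares iterated integrals of distribution functions and belongs to expected utility theory. The \emph{$n$-th degree inverse stochastic dominance} ($n$-ISD) of \cite{MS89}, written $X\le_n^- Y$, compares iterated integrals of quantile functions. It belongs to the dual theory of \cite{Yaa87} and to rank-based welfare measurement; see \cite{Zoli99}, \cite{DC10}, \cite{ELS20}, \cite{AHM21}, and \cite{NSH26}. In the second hierarchy, the role of the moments is played by the \emph{dual moments} $\mu^X_{1:k}$, the expected minima of $k$ independent copies of $X$.

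\cite{PST20} discovered that an independent background risk $Z$ can turn a ranking by means, or by variances at equal means, into first- or second-degree dominance between $X+Z$ and $Y+Z$; quantitative versions are in \cite{MPST24}. \cite{GZH26} extended this to every degree. Combined with the moment inequalities of \cite{Fish80} and \cite{Obr84}, their argument gives a complete test for bounded $X$ and $Y$. Some independent $Z$ with finite moments of all orders satisfies $X+Z<_nY+Z$ if and only if the moments of $X$ and $Y$ first differ at an order $k\le n$, and $(-1)^{k-1}\E[X^k]<(-1)^{k-1}\E[Y^k]$.

\cite{GZH26} also derived inequalities of Fishburn's type for $n$-ISD, in terms of dual moments. They ended by asking whether a condition on the first $n$ dual moments guarantees a noise $Z$ with $X+Z<_n^-Y+Z$. Behind that question lies the problem of describing all pairs for which such a noise exists. There is a companion problem. Independent noise preserves $n$-SD, but need not preserve $n$-ISD when $n\ge3$. One would therefore like to know which inverse rankings survive every background risk, or every independent measurement error.

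We show that neither problem has an algorithmic solution, and we describe what happens instead. Consider pairs $(X_s,Y_s)$ on a finite set of integers, with probabilities that are polynomials in $s\in[0,1]$ with rational coefficients, and allow any integrable noise. Our contributions are the following.

\begin{itemize}
\item[1.] The possible sets of $s$ for which \emph{some} noise yields $X_s+Z<_3^-Y_s+Z$ are exactly the effective $F_\sigma$ sets (Theorem \ref{th-exist}). The set of rational numbers in $[0,1]$ is one of them.

\item[2.] For each $n\ge3$, the possible sets of $s$ for which \emph{every} noise yields $X_s+Z\le_n^-Y_s+Z$ are exactly the effectively closed sets (Theorem \ref{th-all}). In the families we construct, each parameter outside the set admits a noise that strictly reverses the 3-ISD ranking and leaves the 3-SD ranking intact.

\item[3.] For every $n\ge3$, both problems are undecidable for lotteries with rational probabilities and equal means on one fixed set $\{0,\ldots,N\}$. The existence problem is $\Sigma_2^0$-complete for $n=3$ (Corollary \ref{co-undec}). For no $n\ge 3$ is the existence of a noise characterized by finitely many analytic inequalities in ordinary and dual moments (Corollary \ref{co-moments}).
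\end{itemize}

\noindent The number $N$ comes from a Diophantine representation, and we do not estimate it. For $n\ge4$, we leave the exact complexity of the existence problem open.

The probabilistic core of the paper is Theorem \ref{th-local}. Near a particular pair of two-point lotteries, 3-ISD under arbitrary noise is governed by one quadratic form, which compares Gini mean differences. Up to a positive factor, every translation-invariant quadratic form of finite range arises in this way (Proposition \ref{pr-realize}). We then build forms whose zeros, or whose negative values, record computations.

Several of the tools have precedents. Mirror-image lotteries are classical in the study of downside risk \citep{MGT80}. The telescoping identity in Lemma \ref{le-key} is the partial-energy comparison between a minimum-phase filter and its reversal \citep{OS89}. Appendix \ref{sect-switch} uses the mass-shifting argument of \cite{MoSt65}. Testing a quadratic form for nonnegativity on the positive orthant is already co-NP-complete in finite dimensions \citep{MK87}. Hilbert's tenth problem was encoded in matrix products by \cite{BHHKP08}, and in inequalities with penalty terms by \cite{HN11} and \cite{DS26}. None of these works treats dominance under noise.

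Section \ref{sect-2} fixes notation and collects the facts we need. Section \ref{sect-3} reduces 3-ISD to the second dual moment near the two-point pair, and Section \ref{sect-4} contains the main results. The quadratic forms are constructed in Appendices \ref{sect-switch} and \ref{sect-proofs}.

\section{Preliminaries}
\label{sect-2}

\subsection{The $n$-SD and the $n$-ISD}

For $n\ge2$ and $X,Y\in L^{n-1}$, we write $X\le_nY$ if $\E[(t-X)_+^{n-1}]\ge\E[(t-Y)_+^{n-1}]$ for all $t\in\R$. For $X\in L^1$, let $F_X^{[-1]}=F_X^{-1}$ be the left-continuous quantile function, and put $F_X^{[-n]}(p)=\int_0^pF_X^{[-n+1]}(u)\d u$ for $n\ge2$. We write $X\le_n^-Y$ if $F_X^{[-n]}\le F_Y^{[-n]}$ on $(0,1)$. The strict relations $<_n$ and $<_n^-$ require in addition that the two laws differ. Since $F_X^{[-n]}$ determines the law of $X$, integration shows that
\begin{equation}
\label{eq-degree}
 X<_3^-Y\quad\Longrightarrow\quad X<_n^-Y\ \hbox{ and }\ Y\not\le_n^-X\quad\hbox{for all }n\ge3.
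\end{equation}

A \emph{noise} is a random variable $Z\in L^1$ independent of $X$ and $Y$. Only the laws of the variables matter. We say that $Z$ has \emph{exponential tails} if $\E[e^{c|Z|}]<\infty$ for some $c>0$. For $n\ge2$ and $p\in[0,1]$, define
$$
 D_n(p;Z)=(n-1)!\,\Big[F_{Y+Z}^{[-n]}(p)-F_{X+Z}^{[-n]}(p)\Big].
$$
This is continuous in $p$, and $X+Z\le_n^-Y+Z$ means that $D_n(\cdot\,;Z)\ge0$. By Propositions 2.4 and 2.6 of \cite{GZH26},
\begin{align}
 D_n(p;Z)&=(n-1)\int_0^p(p-u)^{n-2}\big[F_{Y+Z}^{-1}(u)-F_{X+Z}^{-1}(u)\big]\d u \label{eq-Dq}\\
 &=\int_\R\Big[\big(p-F_{Y+Z}(t)\big)_+^{n-1}-\big(p-F_{X+Z}(t)\big)_+^{n-1}\Big]\d t. \label{eq-DF}
\end{align}
In particular, $D_{k+1}(1;Z)=\mu_{1:k}^{Y+Z}-\mu_{1:k}^{X+Z}$.

\begin{lemma}
\label{le-basic}
Let $X$ and $Y$ be bounded and integer-valued, and let $Z$ be a noise.
\begin{itemize}
\item[{\rm (i)}] If $X$ and $Y$ have different laws, then so do $X+Z$ and $Y+Z$.
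\item[{\rm (ii)}] $D_n(p;Z)=\int_0^1D_n(p;\lfloor Z+\theta\rfloor)\d\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The characteristic functions of $X$ and $Y$ differ by a nonzero trigonometric polynomial, whose zeros are isolated. The characteristic function of $Z$ does not vanish near the origin.

(ii) The variable $X+\lfloor Z+\theta\rfloor=\lfloor X+Z+\theta\rfloor$ has quantile function $\lfloor F_{X+Z}^{-1}+\theta\rfloor$ almost everywhere, and likewise for $Y$. Now use \eqref{eq-Dq} and $\int_0^1\lfloor y+\theta\rfloor\d\theta=y$.
\end{proof}

\subsection{Kernels}

A \emph{kernel} is a finitely supported even function $\psi:\Z\to\R$. It defines the quadratic form
$$
 \Psi(z)=\sum_{i,j\in\Z}\psi(i-j)z_iz_j,\qquad z\in\ell^1(\Z).
$$
The kernel is \emph{copositive} if $\Psi(z)\ge0$ for all nonnegative $z\in\ell^1(\Z)$. By continuity, it suffices to test finitely supported $z$. A \emph{zero} of $\Psi$ is a nonnegative $z\in\ell^1(\Z)$ with $z\ne0$ and $\Psi(z)=0$. A \emph{polynomial kernel} is a family $(\psi_s)_{s\in[0,1]}$ of kernels, supported in one finite set, with $\psi_s(i)\in\Q[s]$ for every $i$. Its forms are denoted by $\Psi_s$.

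\subsection{Effective sets}

Let $\N=\{0,1,\ldots\}$. A set $C\subset[0,1]$ is \emph{effectively closed} if an algorithm lists open intervals with rational endpoints such that $C$ consists of the points of $[0,1]$ lying in none of them. An \emph{effective $F_\sigma$ set} is a union $\bigcup_{k\in\N}C_k$ of effectively closed sets, where one algorithm, given $k$, lists the intervals for $C_k$. The Cantor set is effectively closed, and $\Q\cap[0,1]$ is an effective $F_\sigma$ set.

A set $B\subset\N$ is $\Sigma_1^0$ if it is recursively enumerable, and $\Pi_1^0$ if its complement is. It is $\Sigma_2^0$ if $B=\{e:\exists k\,\forall j\ R(e,k,j)\}$ for a decidable relation $R$. Completeness refers to many-one reductions. A $\Sigma_2^0$-complete problem remains undecidable with an oracle for the halting problem \citep{Soa87}. We use the following theorem of Davis, Putnam, Robinson and Matiyasevich.

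\begin{theorem}
\label{th-DPRM}
{\rm \citep{Mat93}}. If $B\subset\N^d$ is recursively enumerable, then there are $d'\ge1$ and a polynomial $f$ with integer coefficients such that $B=\{x\in\N^d: f(x,y)=0\hbox{ for some }y\in\N^{d'}\}$.
\end{theorem}

\section{Moment inequalities for $3$-ISD near a mirror pair}
\label{sect-3}

Fix an integer $\ell\ge2$. Let $\mathcal P_\ell$ be the set of pairs of laws of $(X,Y)$ such that
$$
 X\in\{0,\ldots,\ell\},\qquad Y\in\{1,\ldots,\ell+1\},\qquad \E[X]=\E[Y].
$$
We use the coordinates $P_k=\P(X=k)$ and $Q_k=\P(Y=k+1)$, $0\le k\le\ell$, and the polynomials $P(x)=\sum_kP_kx^k$ and $Q(x)=\sum_kQ_kx^k$. The \emph{Gini kernel} of the pair is
$$
 \psi(k)=\tfrac12\,\E|X-X'+k|-\tfrac12\,\E|Y-Y'+k|,\qquad k\in\Z,
$$
where $X'$ and $Y'$ are independent copies of $X$ and $Y$. It vanishes for $|k|\ge\ell$. Taking second differences in $k$ gives
\begin{equation}
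\label{eq-gf}
 (x-2+x^{-1})\sum_k\psi(k)x^k=P(x)P(x^{-1})-Q(x)Q(x^{-1}),
\end{equation}
and differentiating twice at $x=1$ gives $\sum_k\psi(k)=\Var(X)-\Var(Y)$. Since $\min\{x,y\}=(x+y-|x-y|)/2$, an integer-valued noise $Z$ with probability mass function $z$ satisfies
\begin{equation}
\label{eq-gini}
 D_3(1;Z)=\mu_{1:2}^{Y+Z}-\mu_{1:2}^{X+Z}=\Psi(z).
\end{equation}

The \emph{mirror pair} $(X^\circ,Y^\circ)\in\mathcal P_\ell$ is given by
$$
 P^\circ(x)=a+bx^\ell,\qquad Q^\circ(x)=b+ax^\ell,\qquad a=\frac{\ell-1}{2\ell},\quad b=\frac{\ell+1}{2\ell}.
$$
Both means equal $(\ell+1)/2$, and $Y^\circ$ has the law of $\ell+1-X^\circ$. Its Gini kernel is therefore zero. The next lemma shows that, near this pair, the form in \eqref{eq-gini} controls $D_3(p;Z)$ at every level $p$. The essential point is that the neighborhood does not depend on $Z$.

\begin{lemma}
\label{le-key}
The mirror pair has a neighborhood in $\mathcal P_\ell$ on which the following holds. For every integer-valued noise $Z$ with probability mass function $z$ and every $p\in(0,1)$, there are integers $T$ and $T'$ such that
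\begin{align}
 D_3(p;Z)&\ge\Psi\big(z\id_{(-\infty,T]}\big), \label{eq-key1}\\
 D_3(p;Z)&\ge\Psi(z)-\Psi\big(z\id_{[T',\infty)}\big). \label{eq-key2}
\end{align}
\end{lemma}

\begin{proof}
We may assume $Q_0>0$. For $t\in\Z$, put $w_t=p-F_Z(t)$ and
$$
 u_t=\sum_{k=0}^\ell Q_kw_{t-k}=p-F_{Y+Z}(t+1),\qquad
 v_t=\sum_{k=0}^\ell P_kw_{t-k}=p-F_{X+Z}(t).
$$
These sequences are nonincreasing, with limits $p$ and $p-1$. Choose $T$ with $u_T>0\ge u_{T+1}$. By \eqref{eq-DF},
\begin{equation}
\label{eq-split}
 D_3(p;Z)\ge\sum_{t\le T}\big(u_{t-1}^2-v_t^2\big)+u_T^2-\sum_{t>T}(v_t)_+^2.
\end{equation}
We bound the right side in terms of $\bar z=z\id_{(-\infty,T]}$ and the nonincreasing vector
$$
 \xi=(\xi_1,\ldots,\xi_\ell)=(w_{T-\ell+1},\ldots,w_T).
$$

First, let $\bar w_t=w_{\min\{t,T\}}=p-\sum_{i\le t}\bar z_i$, and define $\bar u$ and $\bar v$ from $\bar w$ as above. Then
\begin{equation}
\label{eq-total}
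 \sum_{t\in\Z}\big(\bar u_{t-1}^2-\bar v_t^2\big)=\Psi(\bar z).
\end{equation}
To see this, let $\pi=F_Z(T)$; both sides vanish if $\pi=0$. The differences $\bar u_{t-1}-\bar v_t$ do not involve $p$, and they sum absolutely to $\pi(\E[Y]-\E[X])=0$. Hence, with $\bar z$ fixed, the left side of \eqref{eq-total} does not depend on $p$. At $p=\pi$, the identity is \eqref{eq-gini} for the mass function $\bar z/\pi$, multiplied by $\pi^2$.

We have $\bar u_t=u_t$ and $\bar v_t=v_t$ for $t\le T$, and $\bar u_t=\bar v_t=\xi_\ell$ for $t\ge T+\ell$. So \eqref{eq-total} can be written as
\begin{equation}
\label{eq-past}
 \sum_{t\le T}\big(u_{t-1}^2-v_t^2\big)+u_T^2=\Psi(\bar z)+\xi_\ell^2+\sum_{j=1}^\ell\big(\bar v_{T+j}^2-\bar u_{T+j}^2\big),
\end{equation}
where $\bar u_{T+j}$ and $\bar v_{T+j}$ are linear functions of $\xi$.

Next, $u_{T+1}\le0$ implies that, for all $t>T$,
$$
 w_t\le w_{T+1}\le\omega:=-\frac1{Q_0}\sum_{k=1}^\ell Q_kw_{T+1-k}.
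$$
Consequently, for $1\le j\le\ell$,
$$
 v_{T+j}\le\lambda_j:=\omega\sum_{k<j}P_k+\sum_{k\ge j}P_kw_{T+j-k},
$$
and $\lambda_j$ is again linear in $\xi$. For $t>T+\ell$, we have $v_t\le w_{T+1}\le u_{T+1}\le0$. Together with \eqref{eq-split} and \eqref{eq-past}, this gives $D_3(p;Z)\ge\Psi(\bar z)+\Phi_{P,Q}(\xi)$, where
$$
 \Phi_{P,Q}(\xi)=\xi_\ell^2+\sum_{j=1}^\ell\Big(\bar v_{T+j}^2-\bar u_{T+j}^2-(\lambda_j)_+^2\Big).
$$
This function depends only on $(P,Q,\xi)$. It is jointly continuous, and positively homogeneous of degree two in $\xi$.

At the mirror pair, $b^2-a^2=1/\ell$, and
$$
 \bar v_{T+j}=a\xi_\ell+b\xi_j,\qquad \bar u_{T+j}=b\xi_\ell+a\xi_j,\qquad
 \lambda_j=b\xi_j-\frac{a^2}{b}\xi_1\le\frac{2\xi_j}{\ell+1},
$$
where the inequality uses $\xi_1\ge\xi_j$. Thus $\bar v_{T+j}^2-\bar u_{T+j}^2=(\xi_j^2-\xi_\ell^2)/\ell$, and
$$
 \Phi_{P^\circ,Q^\circ}(\xi)\ge\Big(\frac1\ell-\frac4{(\ell+1)^2}\Big)\sum_{j=1}^\ell\xi_j^2
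 =\frac{(\ell-1)^2}{\ell(\ell+1)^2}\,|\xi|^2.
$$
The nonincreasing unit vectors form a compact set. Hence $\Phi_{P,Q}\ge0$ on all nonincreasing vectors whenever $(P,Q)$ is close enough to $(P^\circ,Q^\circ)$. This proves \eqref{eq-key1}.

Finally, the map $(X,Y)\mapsto(\ell+1-Y,\ell+1-X)$ is a continuous involution of $\mathcal P_\ell$. It fixes the mirror pair and changes $\psi$ into $-\psi$. Let $D_3^\sharp$ refer to the image pair. As in \eqref{eq-total}, we have $\sum_t(u_{t-1}^2-v_t^2)=\Psi(z)$. Splitting each square as $y^2=y_+^2+(-y)_+^2$ and using \eqref{eq-DF}, we obtain
$$
 D_3(p;Z)=\Psi(z)+D_3^\sharp(1-p;-Z).
$$
After shrinking the neighborhood, \eqref{eq-key1} applies to the last term and yields \eqref{eq-key2}.
\end{proof}

\begin{theorem}
\label{th-local}
For each $\ell\ge2$, the mirror pair has an open neighborhood $\mathcal U_\ell$ in $\mathcal P_\ell$ in which every pair $(X,Y)$, with Gini kernel $\psi$, has the following properties.
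\begin{itemize}
\item[{\rm (i)}] If $\psi$ is copositive, then $X+Z<_3^-Y+Z$ for every noise $Z$.
\item[{\rm (ii)}] If $\psi$ is not copositive, then some integer-valued noise $Z$ with exponential tails satisfies $D_3(p;Z)<0$ for all $p\in(0,1]$. In particular, $Y+Z<_3^-X+Z$.
\item[{\rm (iii)}] Suppose $-\psi$ is copositive. Then $X+Z<_3^-Y+Z$ for every integer-valued noise whose mass function is a zero of $\Psi$. If $\Psi$ has no zero, then no noise satisfies $X+Z\le_3^-Y+Z$.
\item[{\rm (iv)}] If $\psi(0)\ge0$, then $X<_3^-Y$. If $\sum_k\psi(k)\ge0$, then $X<_3Y$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a neighborhood as in Lemma \ref{le-key} on which $P_0>0$. There $X$ and $Y$ have different laws, so strictness follows throughout from Lemma \ref{le-basic}(i).

(i) For integer-valued noise, this is \eqref{eq-key1}. Lemma \ref{le-basic}(ii) extends it to every noise.

(ii) By \eqref{eq-gini}, there is a bounded integer-valued noise $Z_0$ with $D_3(1;Z_0)<0$. Let $\Delta=F_{Y+Z_0}^{-1}-F_{X+Z_0}^{-1}$, so that $\int_0^1\Delta(u)\d u=0$. Let $L$ be an integer larger than the diameter of the union of the supports of $X+Z_0$ and $Y+Z_0$. For $q\in(0,1)$, take an independent $G$ with $\P(G=j)=m_j:=(1-q)q^j$, $j\in\N$, and put $Z=Z_0-LG$.

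For both $X+Z$ and $Y+Z$, the event $\{G=j\}$ occupies the quantile levels $(q^{j+1},q^j]$. On this interval, the difference of the quantile functions is $\Delta((u-q^{j+1})/m_j)$. Let $p\in(q^{j+1},q^j]$. Because $\Delta$ has integral zero, each interval with index $i>j$ contributes exactly $m_i^2D_3(1;Z_0)$ to \eqref{eq-Dq}. Therefore
$$
 D_3(p;Z)=m_j^2\left[D_3\Big(\frac{p-q^{j+1}}{m_j};Z_0\Big)+\frac{q^2}{1-q^2}\,D_3(1;Z_0)\right].
$$
The first term in the brackets is bounded independently of $p$ and $q$. So the right side is negative for all $p\in(0,1]$ once $q$ is close to $1$.

(iii) The first assertion follows from \eqref{eq-key2}. If $\Psi$ has no zero, then $D_3(1;Z)<0$ for every integer-valued noise by \eqref{eq-gini}, and hence for every noise by Lemma \ref{le-basic}(ii).

(iv) The first assertion is \eqref{eq-key1} with $Z=0$. For the second, let $\Theta(t)=\E[(t-X)_+^2]-\E[(t-Y)_+^2]$. For $t\le1$, we have $\Theta(t)\ge0$ because $Y\ge1$. For $t\ge\ell$,
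$$
 \Theta(t)=\Var(X)-\Var(Y)+\E[(Y-t)_+^2]\ge\sum_k\psi(k)\ge0.
$$
On $[1,\ell]$, the mirror pair has $\Theta(t)=at^2-b(t-1)^2$. This function is concave and equals $a>0$ at both endpoints. Hence $\Theta>0$ on $[1,\ell]$ throughout a smaller neighborhood, which we take as $\mathcal U_\ell$.
\end{proof}

\begin{example}
{\rm For $\ell=2$, the mirror pair is given by $\P(X^\circ=0)=1/4=1-\P(X^\circ=2)$ and $\P(Y^\circ=1)=3/4=1-\P(Y^\circ=3)$. By Theorem \ref{th-local}(i), $X^\circ+Z<_3^-Y^\circ+Z$ for every noise. Both variables have $\mu_{1:1}=3/2$ and $\mu_{1:2}=9/8$, while $\mu_{1:3}^{Y^\circ}=33/32>27/32=\mu_{1:3}^{X^\circ}$. Thus the pair $(Y^\circ,X^\circ)$ answers Question 1 of \cite{GZH26}, as printed, in the negative for $n=3$. The example also shows that the inequality in their Theorem 3.8(i), which motivates that question, is printed in the wrong direction. We do not use that theorem.}
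\end{example}

The restriction to $\mathcal U_\ell$ places no restriction on the shape of the kernel.

\begin{proposition}
\label{pr-realize}
Let $(\psi_s)$ be a polynomial kernel supported in $\{k:|k|<\ell\}$, where $\ell\ge2$. There are a rational $\eta>0$ and pairs $(X_s,Y_s)\in\mathcal U_\ell$, $s\in[0,1]$, whose probabilities belong to $\Q[s]$ and whose Gini kernels are $\eta\psi_s$.
\end{proposition}

\begin{proof}
For a real polynomial $B$ of degree at most $\ell$, consider the linear map
$$
 \mathcal L_B\sigma=B(x)\sigma(x^{-1})+B(x^{-1})\sigma(x).
$$
It sends polynomials of degree at most $\ell$ to Laurent polynomials of degree at most $\ell$ that are invariant under $x\mapsto x^{-1}$. Both spaces have dimension $\ell+1$. For $B=P^\circ$, the coefficient of $x^k$ in $\mathcal L_B\sigma$ is $a\sigma_k+b\sigma_{\ell-k}$ for $1\le k\le\ell$, and twice this expression for $k=0$. Since $a^2\ne b^2$, this map is invertible.

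Now take
$$
 B(x)=P^\circ(x)+\delta\Big(\sum_{k=1}^{\ell-1}x^k-\frac{\ell-1}2(1+x^\ell)\Big)
$$
with a small rational $\delta>0$. Then $B(1)=1$ and $B'(1)=(\ell+1)/2$. Moreover, all $\ell+1$ coefficients of $B$ are positive, $\mathcal L_B$ is invertible, and $(B(x),x^\ell B(x^{-1}))\in\mathcal U_\ell$. Let $\sigma_s$ solve
$$
 2\mathcal L_B\sigma_s=(x-2+x^{-1})\sum_k\psi_s(k)x^k.
$$
Its coefficients lie in $\Q[s]$, and setting $x=1$ gives $\sigma_s(1)=0$. Define
$$
 P_s(x)=B(x)+\eta\sigma_s(x),\qquad Q_s(x)=x^\ell\big[B(x^{-1})-\eta\sigma_s(x^{-1})\big].
$$
For small rational $\eta>0$, these are probability generating functions for all $s\in[0,1]$. The means agree, because
$$
 P_s'(1)=\frac{\ell+1}2+\eta\sigma_s'(1)=1+Q_s'(1).
$$
So the pairs lie in $\mathcal U_\ell$ if $\eta$ is small enough. The right side of \eqref{eq-gf} equals $2\eta\mathcal L_B\sigma_s$, and hence the Gini kernel is $\eta\psi_s$.
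\end{proof}

\section{The $n$-ISD under independent noise}
\label{sect-4}

A \emph{polynomial family} consists of pairs $(X_s,Y_s)$, $s\in[0,1]$, with values in a fixed set $\{0,\ldots,N\}$, $N\ge1$, such that $\P(X_s=i)$ and $\P(Y_s=i)$ belong to $\Q[s]$ for every $i$. For such a family and $n\ge3$, define
\begin{align*}
 \mathcal E_n&=\{s\in[0,1]:\ X_s+Z<_n^-Y_s+Z\ \hbox{for some noise }Z\},\\
 \mathcal A_n&=\{s\in[0,1]:\ X_s+Z\le_n^-Y_s+Z\ \hbox{for every noise }Z\}.
\end{align*}
We begin with upper bounds on the complexity of these sets.

\begin{proposition}
\label{pr-upper}
For every polynomial family and $n\ge3$, the set $\mathcal A_n$ is effectively closed and $\mathcal E_n$ is an effective $F_\sigma$ set. Their descriptions can be computed from $n$ and the family.
\end{proposition}

\begin{proof}
Write $D_n(p;s,Z)$ to display the parameter. For an integer $R>N$, obtain $Z^R$ by clipping $Z$ to $[-R,R]$ and then rounding toward zero to a multiple of $1/R$. The integrand in \eqref{eq-DF} is at most $(n-1)\P(t-N<Z\le t)$ in absolute value, and clipping does not change it for $N-R\le t<R$. Rounding changes each distribution function by at most $1/R$ in $L^1(\R)$. Hence
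\begin{equation}
\label{eq-approx}
 \big|D_n(p;s,Z)-D_n(p;s,Z^R)\big|\le2(n-1)\Big(N\,\P(|Z|>R-N)+\frac1R\Big).
\end{equation}
It follows that $s\notin\mathcal A_n$ if and only if $D_n(p;s,Z)<0$ for some rational $p$ and some $Z$ with finitely many rational values and rational probabilities. For each such $(p,Z)$, this is an explicit Lipschitz function of $s$, so we can list rational intervals that exhaust the set where it is negative. Thus $\mathcal A_n$ is effectively closed.

For an integer $K\ge1$, let
$$
 M_K(s)=\sup_{\E|Z|\le K}\ \min_{p\in[0,1]}D_n(p;s,Z).
$$
The laws with $\E|Z|\le K$ form a weakly compact set. On this set, $D_n(p;s,\cdot)$ is weakly continuous, by bounded convergence in \eqref{eq-DF} and the clipping estimate above. The minimum over $p$ is therefore upper semicontinuous, and the supremum is attained.

Since $|Z^R|\le|Z|$, inequality \eqref{eq-approx} shows that restricting $Z$ to the multiples of $1/R$ in $[-R,R]$ changes $M_K$ by at most $2(n-1)(NK/(R-N)+1/R)$. The restricted quantity is a max--min of an explicit Lipschitz function over rational polytopes. Hence $M_K$ is a computable continuous function, uniformly in $K$. By Lemma \ref{le-basic}(i), $\mathcal E_n$ is the union over $K$ of the uniformly effectively closed sets
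$$
 \Big\{s:\ M_K(s)\ge0\ \hbox{ and }\ \sum_{i=0}^N\big(\P(X_s=i)-\P(Y_s=i)\big)^2\ge1/K\Big\}.
$$
This completes the proof.
\end{proof}

The following lemma supplies the kernels for the converse statements. It is proved in Appendix \ref{sect-proofs}.

\begin{lemma}
\label{le-kernels}
\begin{itemize}
\item[{\rm (i)}] For every effective $F_\sigma$ set $S$, there is a polynomial kernel $(\psi_s)$, copositive for all $s\in[0,1]$, such that $\Psi_s$ has a zero if and only if $s\in S$. For $s\in S$, some zero is the mass function of a noise with exponential tails.
\item[{\rm (ii)}] For every effectively closed set $C$, there is a polynomial kernel $(\psi_s)$, with $\psi_s(0)>0$ and $\sum_k\psi_s(k)>0$ for all $s\in[0,1]$, such that $\psi_s$ is copositive if and only if $s\in C$.
\end{itemize}
\end{lemma}

\begin{theorem}
\label{th-exist}
A set $S\subset[0,1]$ equals $\mathcal E_3$ for some polynomial family if and only if it is an effective $F_\sigma$ set. The family can be chosen with $\E[X_s]=\E[Y_s]$ for all $s$, and so that, for each $s\in S$, dominance is produced by an integer-valued noise with exponential tails.
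\end{theorem}

\begin{proof}
Necessity is Proposition \ref{pr-upper}. For sufficiency, take $(\psi_s)$ from Lemma \ref{le-kernels}(i), and apply Proposition \ref{pr-realize} to $(-\psi_s)$ with $\ell$ large. The resulting pairs lie in $\mathcal U_\ell$ and have Gini kernels $-\eta\psi_s$. Theorem \ref{th-local}(iii) provides the required noise when $s\in S$, and excludes every noise when $s\notin S$.
\end{proof}

\begin{example}
{\rm Take $S=\Q\cap[0,1]$. We obtain lotteries $X_s$ and $Y_s$ with equal means, a fixed finite set of prizes and polynomial probabilities, such that
$$
 X_s+Z<_3^-Y_s+Z\ \hbox{ for some noise }Z\quad\Longleftrightarrow\quad s\ \hbox{is rational}.
$$
By \eqref{eq-gini}, the noise constructed above also makes the second dual moments equal. The same equivalence therefore holds for the strong 3-ISD of \cite{DC10}.}
\end{example}

\begin{theorem}
\label{th-all}
Let $C\subset[0,1]$ be effectively closed. There is a polynomial family, with $\E[X_s]=\E[Y_s]$, $X_s<_3Y_s$ and $X_s<_3^-Y_s$ for all $s$, that has the following properties.
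\begin{itemize}
\item[{\rm (i)}] If $s\in C$, then $X_s+Z<_3^-Y_s+Z$ for every noise $Z$.
\item[{\rm (ii)}] If $s\notin C$, then some integer-valued noise $Z$ with exponential tails satisfies $Y_s+Z<_3^-X_s+Z$ and $\mu_{1:k}^{Y_s+Z}<\mu_{1:k}^{X_s+Z}$ for all $k\ge2$, although $X_s+Z<_3Y_s+Z$.
\end{itemize}
Consequently, for each $n\ge3$, a subset of $[0,1]$ equals $\mathcal A_n$ for some polynomial family if and only if it is effectively closed.
\end{theorem}

\begin{proof}
Apply Proposition \ref{pr-realize} to the kernel of Lemma \ref{le-kernels}(ii). The relations without noise follow from Theorem \ref{th-local}(iv), and part (i) follows from Theorem \ref{th-local}(i). For $s\notin C$, Theorem \ref{th-local}(ii) gives a noise with $D_3(\cdot\,;Z)<0$ on $(0,1]$. By integration, $D_{k+1}(1;Z)<0$ for all $k\ge2$. Conditioning on $Z$ shows that 3-SD is preserved, and it remains strict by Lemma \ref{le-basic}(i). Finally, \eqref{eq-degree} gives $\mathcal A_n=C$ for all $n\ge3$. The converse is Proposition \ref{pr-upper}.
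\end{proof}

If $X_s$ and $Y_s$ are interchanged in Theorem \ref{th-all}, then \eqref{eq-degree} shows that the new family has
\begin{equation}
\label{eq-swap}
 \mathcal E_n=[0,1]\setminus C\quad\hbox{for all }n\ge3.
\end{equation}

\begin{corollary}
\label{co-undec}
There is an integer $N$ such that the following hold when the input is a pair of distributions on $\{0,\ldots,N\}$ with rational probabilities and equal means.
\begin{itemize}
\item[{\rm (i)}] Whether $X+Z<_3^-Y+Z$ for some noise $Z$ is a $\Sigma_2^0$-complete problem.
\item[{\rm (ii)}] For each $n\ge3$, whether $X+Z<_n^-Y+Z$ for some noise is undecidable, and whether $X+Z\le_n^-Y+Z$ for every noise is $\Pi_1^0$-complete.
\item[{\rm (iii)}] For each $k\ge2$, whether $\mu_{1:k}^{X+Z}\le\mu_{1:k}^{Y+Z}$ for every noise is undecidable.
\end{itemize}
\end{corollary}

\begin{proof}
Membership in $\Sigma_2^0$ and in $\Pi_1^0$ follows from Proposition \ref{pr-upper}, applied to constant families.

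Let $B=\{e:\exists k\,\forall j\ R(e,k,j)\}$ be $\Sigma_2^0$-complete. Put $C_{e,k}=\{2^{-e}\}$ if $R(e,k,j)$ holds for all $j$, and $C_{e,k}=\emptyset$ otherwise. These sets are uniformly effectively closed: list $(-1,2^{-e})$ and $(2^{-e},2)$, and add $(-1,2)$ if a failing $j$ is found. Theorem \ref{th-exist}, applied to their union, gives a family in which $2^{-e}\in\mathcal E_3$ if and only if $e\in B$. The pair at $s=2^{-e}$ is rational and computable from $e$. This proves (i).

Next, let $B$ be $\Sigma_1^0$-complete. Obtain $C$ from $[0,1]$ by removing the intervals $(\frac34 2^{-e},\frac54 2^{-e})$ for $e\in B$. Then $2^{-e}\in C$ if and only if $e\notin B$. Parts (ii) and (iii) follow from Theorem \ref{th-all} and \eqref{eq-swap}. Only two families were used, so one $N$ suffices.
\end{proof}

For $k=2$, part (iii) says that no algorithm can tell whether a ranking by the Gini mean difference survives all independent noise. The next corollary rules out a direct analogue of the moment test for $n$-SD.

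\begin{corollary}
\label{co-moments}
There is an integer $N$ with the following property. Let $n\ge3$, and consider any Boolean combination of finitely many inequalities between everywhere real-analytic functions of finitely many ordinary and dual moments of $X$ and $Y$. For pairs with equal means on $\{0,\ldots,N\}$, this condition is not equivalent to the existence of a noise $Z$ with $X+Z<_n^-Y+Z$.
\end{corollary}

\begin{proof}
Use the family in \eqref{eq-swap}, with $C$ the Cantor set. Along it, the ordinary moments are polynomials in $s$. So are the dual moments, since $\mu_{1:k}^X=\sum_{i=0}^{N-1}\P(X>i)^k$. The condition therefore holds on a finite union of points and intervals, whereas $[0,1]\setminus C$ has infinitely many components.
\end{proof}

For $n\ge4$, the sets $\mathcal E_n$ include all complements of effectively closed sets, and they are all effective $F_\sigma$ sets. The proof of Theorem \ref{th-exist} uses the fact that 3-ISD orders the second dual moments, which is no longer true at higher degrees. This leaves the following problem.

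\begin{question}
Let $n\ge4$. Is every effective $F_\sigma$ set equal to $\mathcal E_n$ for some polynomial family?
\end{question}

\appendix

\begin{center}
\LARGE {\bf Appendices}
\end{center}

\section{From switching systems to kernels}
\label{sect-switch}

A \emph{switching system} has finitely many \emph{actions}. Each action owns finitely many nonnegative variables at each time $t\in\Z$. Let $x_t$ be the vector of all variables at time $t$. An action is \emph{active} at time $t$ if one of its variables is nonzero then. A \emph{run} is a sequence $x=(x_t)_{t\in\Z}$ with $\sum_t|x_t|<\infty$ in which at most one action is active at each time. The \emph{cost} of a run is
$$
 J_s(x)=\sum_{t\in\Z}q_s(x_{t-1},x_t),
$$
where $q_s$ is a given quadratic form with coefficients in $\Q[s]$.

\begin{lemma}
\label{le-encode}
For every switching system, there is a polynomial kernel $(\psi_s)$ such that the following hold for each $s\in[0,1]$.
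\begin{itemize}
\item[{\rm (i)}] $\psi_s(0)=1$ and $\sum_k\psi_s(k)>0$.
\item[{\rm (ii)}] $\psi_s$ is copositive if and only if every run has nonnegative cost.
\item[{\rm (iii)}] Suppose $\psi_s$ is copositive. If $\Psi_s$ has a zero, then some nonzero run has cost zero. Conversely, a nonzero run of cost zero that decays exponentially in $|t|$ yields an exponentially decaying zero of $\Psi_s$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: equalizing the diagonal.} For each scalar variable $x$, let $c_x(s)$ be the coefficient of $x^2$ in $J_s$. Choose a positive rational $\kappa$ that exceeds every $c_x(s)/4$ on $[0,1]$. Replace $x$ by $(x'+x'')/2$, where $x',x''\ge0$ belong to the same action as $x$. Add the terms $(\kappa-c_x(s)/4)(x'-x'')^2$, and divide the total by $\kappa$. The new cost is at least $J_s/\kappa$, with equality when $x'=x''$ throughout. It therefore suffices to treat the new system, in which every squared variable has coefficient one.

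Suppose it has $m_0$ variables at each time. List all variables in order of time as $(y_v)_{v\in\Z}$, using the same order within each time, and put $m=4m_0$. The cost becomes $\sum_{v,v'}W_s(v,v')y_vy_{v'}$, where $W_s$ is symmetric and
$$
 W_s(v,v)=1,\qquad W_s(v+m,v'+m)=W_s(v,v'),
$$
and $W_s(v,v')=0$ for $|v-v'|\ge m/2$. Call $(v,v')$ \emph{exclusive} if the two variables belong to different actions at the same time. This relation is also $m$-periodic, and it implies $|v-v'|<m/2$.

\medskip
\emph{Step 2: the kernel.} Let $M=4^m$ and $H=\{1,4,\ldots,4^{m-1}\}$. Congruences and residues below are modulo $M$. By uniqueness of base-four expansions, two sums of three elements of $H$ are congruent only if their terms agree as multisets. The same then holds for sums of two elements. Define a bijection $\phi:\Z\to H+M\Z$ by
$$
 \phi(v)=M\lfloor v/m\rfloor+4^{\,v\bmod m}.
$$
Suppose $m$ does not divide $v-v'$. Then the residue of $\phi(v)-\phi(v')$ is nonzero, and it determines $v\bmod m$ and $v'\bmod m$. Hence the integer $\phi(v)-\phi(v')$ determines $(v,v')$ up to a common shift by a multiple of $m$.

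A \emph{link} is an integer $\phi(v)-\phi(v')$ with $0<|v-v'|<m/2$. Links have absolute value less than $2M$ and nonzero residues. Distinct links have distinct residues, because $v\bmod m$ and $v'\bmod m$ determine $v-v'$ in this range. An integer $\delta$ is \emph{forbidden} if it is the link of an exclusive pair, or if $|\delta|\le6M$ and $\delta$ is not congruent to an element of $H-H$. Forbidden integers exist, since $m^2<4^m$. Define
$$
 \psi_s(\delta)=\begin{cases}
 1,&\delta=0,\\
 K,&\delta\hbox{ is forbidden},\\
 W_s(v,v'),&\delta=\phi(v)-\phi(v')\hbox{ is a link that is not forbidden},\\
 0,&\hbox{otherwise},
 \end{cases}
$$
where the integer $K>1$ is so large that (i) holds.

Call a nonnegative $z\in\ell^1(\Z)$ \emph{proper} if no two points of its support have a forbidden difference. If $z$ is supported on $H+M\Z$ and $y_v=z_{\phi(v)}$, then $z$ is proper exactly when $y$ is a run. In that case, $\Psi_s(z)$ is the cost of $y$. This proves the ``only if'' part of (ii) and the converse part of (iii).

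\medskip
\emph{Step 3: shifting mass.} Suppose $z_i,z_j>0$ and $i-j$ is forbidden. If mass $\tau\in[-z_i,z_j]$ is moved from $j$ to $i$, then $\Psi_s$ is a quadratic function of $\tau$ with leading coefficient $2-2K<0$. So its value at one endpoint is strictly smaller than at $\tau=0$, and that endpoint removes a point from the support. It follows that copositivity need only be tested on proper sequences. It also follows that every zero is proper when $\psi_s$ is copositive.

\medskip
\emph{Step 4: the structure of proper sequences.} We first record a property of $H$.
\begin{itemize}
\item[$(*)$] Let $i\notin H+M\Z$. At most two elements $h\in H$ make $i-h$ congruent to an element of $H-H$. If two distinct elements $h_1,h_2$ do so, then $i\equiv h_1+h_2-e$ for some $e\in H$.
\end{itemize}
Indeed, suppose $i\equiv h_1+f-e$ with $h_1,f,e\in H$. Then $e\notin\{h_1,f\}$. If also $i\equiv h+f'-e'$ with $h,f',e'\in H$, then $\{h_1,f,e'\}=\{h,f',e\}$ as multisets. This forces $e'=e$ and $h\in\{h_1,f\}$, which proves $(*)$.

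Let $z$ be proper. Join two points of its support when their difference is a link. We claim that every connected component of this graph is carried into $H+M\Z$ by a map $i\mapsto c\pm i$ with $c\in\Z$. This is clear for components with at most two points. For the others, we use two observations.
\begin{itemize}
\item[(a)] Points at graph distance at most three differ by less than $6M$. Their difference is therefore congruent to an element of $H-H$.
\item[(b)] The three points of a simple path of length two have distinct residues, since links have distinct nonzero residues.
\end{itemize}
Take such a path $i_1,i_2,i_3$ in the component. After a translation, $i_1$ and $i_2$ have residues $h_1\ne h_2$ in $H$. By (a) and $(*)$, either $i_3\in H+M\Z$, or the reflection $i\mapsto h_1+h_2-i$ carries all three points into $H+M\Z$.

Now suppose that a connected subset with at least three points lies in $H+M\Z$, and that $i$ is adjacent to one of its points $j$. The point $j$ lies on a simple path of length two inside the subset. The points of this path have three distinct residues in $H$, and they are within graph distance three of $i$. By (a) and $(*)$, $i\in H+M\Z$. The claim follows by induction along paths.

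The number $\Psi_s(z)$ is the sum of the values of $\Psi_s$ on the restrictions of $z$ to the components. Since $\Psi_s$ is invariant under translations and reflections, Step 2 shows that each of these values is the cost of a nonzero run. Together with Step 3, this proves the remaining parts of (ii) and (iii).
\end{proof}

\section{Proofs}
\label{sect-proofs}

Both parts of Lemma \ref{le-kernels} start from the same polynomial. Let $(C_k)_{k\in\N}$ be uniformly effectively closed. Consider the triples $(k,i,j)\in\N^3$ such that $j\ge1$ and $[(i-2)/j,(i+2)/j]$ lies in one of the intervals listed for $C_k$. They form a recursively enumerable set. By Theorem \ref{th-DPRM}, there is an integer polynomial $f(k,\nu)$, with $\nu=(\nu_1,\ldots,\nu_r)$ and $r\ge3$, such that $(k,\nu_1,\nu_2)$ belongs to this set exactly when $f(k,\nu)=0$ for some $\nu_3,\ldots,\nu_r\in\N$. Put
$$
 g_s(k,\nu)=4f(k,\nu)^2+(\nu_2s-\nu_1)^2-2.
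$$
For $s\in[0,1]$, we have
\begin{equation}
\label{eq-g}
 \begin{aligned}
 s\in C_k&\ \Longrightarrow\ g_s(k,\nu)\ge2\ \hbox{ for all }\nu\in\N^r,\\
 s\notin C_k&\ \Longrightarrow\ g_s(k,\nu)<0\ \hbox{ for some }\nu\in\N^r.
 \end{aligned}
\end{equation}
For the first implication, either $f(k,\nu)\ne0$ or $|\nu_2s-\nu_1|>2$. For the second, take $\nu_2$ large and $\nu_1=\lfloor\nu_2s\rfloor$, and complete these to a root of $f$.

Let $V(k,\nu)$ be the vector of all monomials in $(k,\nu)$ of degree at most $\max\{2,2\deg f\}$. For a vector $y$ of the same length, $y[1]$ and $y[\nu_i]$ denote the coordinates indexed by the monomials $1$ and $\nu_i$. There is a vector $\gamma_s$ with entries in $\Z[s]$ such that
$$
 g_s(k,\nu)=\langle\gamma_s,V(k,\nu)\rangle.
$$
Every affine substitution in $(k,\nu)$ with integer coefficients acts on $V(k,\nu)$ as multiplication by an integer matrix. Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\mathbf 1$ is the vector of ones.

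\subsection{Proof of Lemma \ref{le-kernels}(i)}

Let $S=\bigcup_kC_k$. We construct a switching system whose runs of cost zero first choose $k$, and then check that $g_s(k,\nu)\ge0$ for every $\nu$ in turn. Summability will force the choice of $k$ to end.

Order $\N^r$ by the sum of the coordinates, and break ties lexicographically by $(\nu_r,\ldots,\nu_1)$. Define the affine maps
\begin{align*}
 \tau_j(\nu)&=(\nu_j-1,0,\ldots,0,\nu_{j+1}+1,\nu_{j+2},\ldots,\nu_r),\qquad1\le j<r,\\
 \tau_r(\nu)&=(\nu_r+1,0,\ldots,0),
\end{align*}
where $\nu_{j+1}+1$ stands in position $j+1$. The successor of $\nu$ in this order is $\tau_{j(\nu)}(\nu)$, where $j(\nu)$ is the first index with $\nu_j>0$, and $j(0)=r$. Iterating the successor map from $0$ thus visits all of $\N^r$. Define matrices by
$$
 A_0V(k,\nu)=V(k+1,\nu),\qquad A_jV(k,\nu)=V(k,\tau_j(\nu)),\quad1\le j\le r.
$$
The matrix $A_0-I$ is nilpotent, because taking differences lowers the degree in $k$. Choose a rational $\rho>0$ with $\rho\|A_j\|\le1/2$ for $1\le j\le r$.

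The actions are \emph{start}, with a scalar $\sigma$; \emph{wait}, with a vector $y^0$; and \emph{test $j$} for $1\le j\le r$, with a vector $y^j$ and a scalar $h^j$. Put $y_t=\sum_{j=0}^ry_t^j$. The cost is
\begin{align*}
 J_s={}&\sum_t\Big|y_t-\sigma_{t-1}V(0,0)-A_0y_{t-1}^0-\rho\sum_{j=1}^rA_jy_{t-1}^j\Big|^2\\
 &+\sum_t\sum_{j=1}^r\Big\{\big(\langle\gamma_s,y_t^j\rangle-h_t^j\big)^2+\sum_{i<j}y_t^j[\nu_i]^2
   +\langle\mathbf 1,y_{t-1}^j\rangle\langle\mathbf 1,y_t^0\rangle\Big\}.
\end{align*}
Every term is nonnegative on runs. The kernel given by Lemma \ref{le-encode} is therefore copositive for all $s$.

First, suppose $s\in C_k$. Start with $\sigma_0=1$, and wait $k$ times. Then apply tests forever, using test $j(\nu)$ when the current vector is a positive multiple of $V(k,\nu)$. Choose the vectors so that the first sum in $J_s$ vanishes, and set $h_t^j=\langle\gamma_s,y_t^j\rangle$. All variables are nonnegative by \eqref{eq-g}, and every term of $J_s$ vanishes. The norm of $y_t$ is at least halved by each test, so this is an exponentially decaying run. Lemma \ref{le-encode}(iii) gives an exponentially decaying zero of $\Psi_s$, which we normalize to have mass one.

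Next, suppose $\Psi_s$ has a zero. Then some nonzero run has cost zero, and every term of $J_s$ vanishes on it. In particular, an active test has a nonzero vector, and a wait never immediately follows a test.

We claim that some $\sigma_t$ is positive. Otherwise $y_t\ne0$ for some $t$, and the first sum in $J_s$ forces $y_{t'}\ne0$ for all $t'\le t$. If only tests occur up to time $t$, then the norms at least double at each step backward. If a wait occurs at a time $t'\le t$, then only waits occur before it. In that case $y_{t'-i}=A_0^{-i}y_{t'}$ is a nonzero polynomial in $i\in\N$, and so it does not tend to zero. Both cases contradict summability, and the claim follows.

Let $\sigma_{t_0}>0$. No other action is active at time $t_0$, so $y_{t_0+1}=\sigma_{t_0}V(0,0)$. By induction, at every $t>t_0$ a wait or a test is active, and $y_t$ is a positive multiple of some $V(k,\nu)$ with integer arguments. These arguments are nonnegative because $y_t\ge0$. Waiting leaves $y_t[1]$ unchanged, so by summability it cannot go on forever. After some number $k$ of waits, the run consists only of tests, beginning at $\nu=0$.

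Test $j$ requires $\nu_i=0$ for all $i<j$. If $j<r$, it also requires $\nu_j\ge1$, since the next vector is nonnegative. Thus $j=j(\nu)$, and the run visits every $\nu\in\N^r$. At each visit, $\langle\gamma_s,y_t^j\rangle=h_t^j\ge0$. Hence $g_s(k,\nu)\ge0$ for all $\nu$, and \eqref{eq-g} gives $s\in C_k\subset S$. \qed

\subsection{Proof of Lemma \ref{le-kernels}(ii)}

Take $C_k=C$ for all $k$, and abbreviate $V(\nu)=V(0,\nu)$. For $1\le j\le r$, let $B_j$ be the matrix that acts on $V(\nu)$ by increasing $\nu_j$ by one. Choose rationals $\rho,\beta>0$ with $\rho\|B_j\|\le1/2$ for all $j$, and $|\gamma_s|\le\beta$ for all $s\in[0,1]$.

The actions are now \emph{start}, with a scalar $\sigma$; \emph{step $j$} for $1\le j\le r$, with a vector $y^j$; and \emph{stop}, with a vector $\omega$. Define
\begin{align*}
 e_t&=\omega_t+\sum_{j=1}^ry_t^j-\sigma_{t-1}V(0)-\rho\sum_{j=1}^rB_jy_{t-1}^j,\\
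 J_s&=\sum_t\Big\{(1+\beta)^2|e_t|^2+\omega_t[1]\,\langle\gamma_s,\omega_t\rangle\Big\}.
\end{align*}
By Lemma \ref{le-encode}, it suffices to show that every run has nonnegative cost if and only if $s\in C$.

First, suppose $s\notin C$, and take $\nu$ with $g_s(0,\nu)<0$. Start with $\sigma_0=1$, use step $j$ exactly $\nu_j$ times for each $j$, and then stop. Choose the vectors so that every $e_t$ vanishes. The cost of this run is $\rho^{2(\nu_1+\cdots+\nu_r)}g_s(0,\nu)<0$.

Next, suppose $s\in C$. By continuity, we need only consider finitely supported runs. For each time $T$ with $\omega_T\ne0$, let $t_0\le T$ be the smallest integer such that a step is active at each of the times $t_0,\ldots,T-1$. The intervals $[t_0,T]$ belonging to different stops are disjoint. No step is active at time $t_0-1$, and no start is active in $[t_0,T]$. Solving the equations that define $e_{t_0},\ldots,e_T$ therefore gives
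$$
 \omega_T=cV(\nu)+\varepsilon,\qquad c=\rho^{T-t_0}\sigma_{t_0-1}\ge0,\qquad
 |\varepsilon|\le\sum_{t=t_0}^T2^{t-T}|e_t|,
$$
where $\nu\in\N^r$ counts the steps of each kind. By \eqref{eq-g},
$$
 \langle\gamma_s,\omega_T\rangle\ge c-\beta|\varepsilon|\ge\omega_T[1]-(1+\beta)|\varepsilon|.
$$
Multiply by $\omega_T[1]\ge0$, complete the square, and apply the Cauchy--Schwarz inequality to the bound on $|\varepsilon|$. This yields
$$
 \omega_T[1]\,\langle\gamma_s,\omega_T\rangle\ge-\frac{(1+\beta)^2}4|\varepsilon|^2
 \ge-\frac{(1+\beta)^2}3\sum_{t=t_0}^T|e_t|^2.
$$
Summing over the stops gives $J_s\ge0$. \qed

\end{document}
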